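# Discounted Robust MDPs with $L_p$ Uncertainty Sets Are PosSLP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a robust Markov decision process (RMDP), an agent minimizes cost while an adversary picks the transition probabilities from uncertainty sets. A robust Markov chain (RMC) is the case of a single action. We study the problem of comparing the discounted value with a threshold when the uncertainty sets are $(s,a)$-rectangular $L_p$ balls. For integers $1<p<\infty$, Asadi, Chatterjee, Montaseri and Shafiee placed this problem for RMCs between $p$-ROOT-SUM and the existential theory of the reals, and left the gap open. We close it. For every rational $1<p<\infty$ we show that (a) the problem is PosSLP-hard for RMCs at every fixed rational discount factor in $(0,1)$; (b) it reduces to PosSLP, even for RMDPs with the discount factor given in binary; and (c) an optimal agent policy can be found with a single call to an RMC solver.

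## 1 Introduction

**Robust Markov decision processes.** Transition probabilities are often known only through estimates. An RMDP [Iye05, NE05] therefore attaches a set of distributions to each state-action pair and evaluates the agent against the worst choice from these sets. We consider the $(s,a)$-rectangular model, in which the choices at different pairs are independent, with discounted costs.

**Exact values and $L_p$ uncertainty sets.** A common uncertainty set is an $L_p$ ball around an estimated distribution. For $p\in\{1,\infty\}$ the ball is a polytope and the values are rational. For other $p$ they can be algebraic numbers of exponential degree. Value iteration still approximates them, but it does not efficiently decide whether a value reaches a threshold or whether an action is optimal.

**Previous computational results.** At a constant discount factor, policy iteration is strongly polynomial for MDPs [Ye11], turn-based stochastic games [HMZ13], and RMDPs with $L_\infty$ sets [ACG+26] or $L_1$ sets [ACMS26]. Zhong and Ye [ZY26] sharpened the last two results and extended them to further polyhedral sets. Suilen and Pérez [SP26] proved that the threshold problem for general polytopes is P-complete.

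For integers $1<p<\infty$, Asadi, Chatterjee, Montaseri and Shafiee [ACMS26, Theorem 3] proved that the threshold problem for RMCs is $p$-ROOT-SUM-hard and lies in $\exists\mathbb R$. They also reduced RMDPs with $n$ states and $m$ actions to $O(nm)$ RMCs, whose costs may be irrational. They asked for tighter complexity bounds, and we know of no published improvement.

**Our contributions.** We replace both bounds by one. For every rational $1<p<\infty$ and every rational discount factor in $(0,1)$, the threshold problems for RMCs and RMDPs are complete for PosSLP, the problem of finding the sign of an integer given by an arithmetic circuit. The main result is the lower bound.

**Technical contributions.** The Bellman operator of an RMC is monotone, convex and contracting, whereas a circuit subtracts and multiplies. We bridge this difference with exact polynomial identities for the dual norm. Given states of values $\pm z$ and $\pm z^2$, these identities produce both signs of higher powers of $z$, to exponentially many bits. For the upper bound, we show that Newton's method is slow only near polynomially many error scales.

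**Related works.** The closest classification is that of Suilen and Pérez [SP26], who prove PosSLP-completeness for $s$-rectangular polytopic RMDPs and concurrent games. Their hardness needs both players, since evaluating a fixed policy in that model is in P. Ours needs no agent.

PosSLP-hardness is also known for recursive Markov chains [EY09], whose equations need not be convex, and for semidefinite programs [TV08], whose constraints need not be monotone. From [EY09] we take the ideas of carrying a number together with its complement and of using one scale factor per circuit layer. Simulating arithmetic on small numbers by curved constraints appears in [MS21]. The gadget that evaluates a dual norm is from [ACMS26].

Our upper bound combines Newton's method with root separation, as in [Tiw92, ESY12]. It uses the Newton step of [PA69] and the variable-fixing idea of [BH81]. Counting slow scales is in the spirit of [VY96].

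## 2 Preliminaries

**Notation.** We write $\Delta(X)$ for the distributions on $X$, $\|\cdot\|$ for the maximum norm, and $[t^i]F$ for the coefficient of $t^i$ in $F$. Throughout, $p\in(1,\infty)$ is a fixed rational and $q=p/(p-1)$. Constants in $O(\cdot)$ may depend on $p$.

**Robust MDPs.** An RMDP has states $\mathcal S=\{1,\dots,n\}$, a set $\mathcal A$ of $m$ actions, costs $c\in\mathbb Q^n$ and a rational discount factor $\gamma\in(0,1)$. Each pair $(s,a)$ has a successor set $\mathit{Succ}(s,a)$, a rational nominal distribution $\hat x_{s,a}$ on it, and a rational radius $\delta_{s,a}\ge0$. Its uncertainty set is
$$\mathcal P(s,a)=\{x\in\Delta(\mathit{Succ}(s,a)):\|x-\hat x_{s,a}\|_p\le\delta_{s,a}\}.$$
This is the model of [ACMS26]. An RMC is an RMDP with $m=1$.

**Values and optimal policies.** Define
$$h_{s,a}(v)=\max_{x\in\mathcal P(s,a)}x^\top v,\qquad(\mathcal Tv)_s=c_s+\gamma\min_a h_{s,a}(v).$$
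The operator $\mathcal T$ is a $\gamma$-contraction, and the value vector $v^\star$ is its fixed point [Iye05, NE05]. With $H=1/(1-\gamma)$, every $v$ therefore satisfies
$$\|v-v^\star\|\le H\|\mathcal Tv-v\|.\tag{1}$$
Action $a$ is *optimal* at $s$ if its gap $f(s,a)=h_{s,a}(v^\star)-\min_{a'}h_{s,a'}(v^\star)$ is zero. Choosing an optimal action at every state gives an optimal agent policy.

**Problem statement.** The *threshold problem* asks, given an RMDP or RMC, a state $s$ and a rational $\lambda$, whether $v^\star_s\ge\lambda$. Numbers are encoded in binary.

## 3 Overview of Results

### 3.1 Complexity Definitions

**PosSLP.** A straight-line program starts from $0$ and $1$. Each instruction adds, subtracts or multiplies two earlier results. PosSLP asks whether the last result is positive [ABKM09]. All reductions below are polynomial-time many-one reductions.

**Root sums and the reals.** For integer $p$, the problem $p$-ROOT-SUM asks whether $\sum_i a_i^{1/p}\ge b$ for given positive integers $a_i,b$. It reduces to PosSLP, for example by Lemma 6 and (F2) below. PosSLP lies in $\exists\mathbb R$, the class of problems reducible to the existential theory of the reals, by using one variable per instruction.

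**Known results.** The upper bound uses the following facts. The lower bound uses none of them.

- **(F1)** A language decided in polynomial time with unit-cost rational arithmetic and comparisons lies in $\mathsf P^{\mathrm{PosSLP}}$ [ABKM09].
- **(F2)** Every language in $\mathsf P^{\mathrm{PosSLP}}$ reduces to PosSLP. This is Meiburg's reduction [Mei26], as used in [SP26]. We need it only to turn a Turing reduction into a many-one reduction.
- **(F3)** Let $F:[-1,1]^n\to[-1,1]^n$ be a $(1-2^{-b})$-contraction in the maximum norm. Suppose an oracle evaluates $F$ at dyadic points to any requested number of bits. Then the fixed point can be approximated within $2^{-k}$ in deterministic time polynomial in $n+b+k$ (stated as Theorem 10 in [SP26]). We need this only when $\gamma$ is part of the input.

### 3.2 Main Results

**Theorem 1.** *For every rational $p\in(1,\infty)$ and every fixed rational $\gamma\in(0,1)$, the threshold problem for RMCs with $L_p$ uncertainty sets is PosSLP-hard. This holds with threshold $0$, a bounded number of successors per state, and radii in $\{0,\delta\}$. The bound and $\delta$ depend only on $p$.*

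**Theorem 2.** *For every rational $p\in(1,\infty)$, the threshold problem for RMDPs with $L_p$ uncertainty sets reduces to PosSLP. So does deciding whether a given action is optimal at a given state. Both statements hold even when $\gamma$ is part of the input.*

**Corollary 3.** *Fix rationals $p\in(1,\infty)$ and $\gamma\in(0,1)$.*

1. *The threshold problems for RMCs and for RMDPs with $L_p$ uncertainty sets are PosSLP-complete.*
2. *From such an RMDP one can build, in polynomial time, one RMC with rational data and $L_p$ sets, such that the signs of $nm$ of its values identify all optimal actions of the RMDP.*

*Proof.* The first item combines the theorems. For the second, reduce the optimality of each pair $(s,a)$ to PosSLP, apply Theorem 1, and take the disjoint union of the resulting chains. ∎

| | [ACMS26] | This paper |
|---|---|---|
| Exponents in the complexity bounds | integer $p>1$ | **rational $p>1$** |
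| Lower bound, RMCs | $p$-ROOT-SUM-hard | **PosSLP-hard** |
| Upper bound | $\exists\mathbb R$, for RMCs | **PosSLP, for RMCs and RMDPs** |
| RMC calls for an optimal agent policy | $O(nm)$, real costs | **one, rational costs** |

*Table 1: Bounds for $L_p$ uncertainty sets with $1<p<\infty$ at a fixed discount factor.*

**Significance.** No reduction from PosSLP to $p$-ROOT-SUM is known. The earlier lower bound thus left open that an efficient algorithm for sums of radicals would suffice for exact robust policy evaluation. Corollary 3 shows that this task takes polynomial time if and only if every polynomial-time decision procedure with unit-cost arithmetic can be simulated in polynomial time. It also shows that the choice of $p$, the discount factor and the presence of an agent do not affect the complexity.

## 4 Overview of Theorem 1: PosSLP-Hardness of RMCs

The full proof is in Appendix A. A norm gate easily turns a small number $z$ into approximately $z^2$. To subtract later, we also need the negative of this output, and convexity prevents us from obtaining it from $\pm z$ alone. Moreover, the two signs must cancel to exponentially many bits, because the final signal is doubly exponentially small.

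**1. Two-sided norm systems.** We represent a number by two states, one for each sign, and each state needs its own convex equation. If the coefficients are small enough, such equations become Bellman equations at the given discount factor.

**2. Polynomial identities.** We construct polynomials satisfying $F_0=\|(F_1,\dots,F_D)\|_q$ near $t=0$, in which $t^2$ occurs almost only in $F_0$. Multiplying by $\zeta\pm t^{m-2}$, with $\zeta>0$, preserves the identity near $0$. This gives convex equations for both $t^m$ and $-t^m$ when $m\ge3$.

**3. Powers of a number.** The equation for one power refers to lower and higher powers. Rescaling $z^k$ to $z^k/k^M$ makes all these dependencies weak. Only exponents with bounded prime factors are needed, so truncating at an exponentially large exponent leaves polynomially many variables.

**4. Simulating a program.** The one missing quantity is $-z^2$. After a squaring, it is a multiple of a fourth power of the input. After an addition, it comes from the identity $-(x+y)^2=(x-y)^2-2x^2-2y^2$.

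## 5 Overview of Theorem 2: Reduction from RMDPs to PosSLP

The full proof is in Appendix B. By a separation bound, it suffices to approximate $v^\star$ within $2^{-2^k}$ using a number of arithmetic operations polynomial in $k$ and the input size.

**1. The adversary's maximization.** We identify the transitions that receive probability zero one at a time. Each intermediate problem is a single equation in one variable, which bisection and Newton's method solve to the required accuracy.

**2. Critical scales.** The action gaps and the Lagrange multipliers at $v^\star$ form a set of $O(n^2m)$ numbers. If the current error differs from each of them by a large factor, a Newton step gains a fixed power of that factor.

**3. Counting rounds.** A fallback step always halves the error. Together, the two steps cross the interval between consecutive critical scales in a number of rounds that is doubly logarithmic in the ratio of its endpoints, plus a logarithmic overhead.

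## 6 Conclusion and Limitations

For fixed rational $1<p<\infty$, the threshold problem with $L_p$ uncertainty is PosSLP-complete. Whether PosSLP is in P remains open. The degree of our hardness reduction is a very large constant depending on $p$, so Corollary 3(2) is a structural statement and not a practical algorithm. The reduction uses prescribed successor sets and the rationality of $p$. We leave open hardness for balls in the full simplex and for irrational $p$.

## A Proof of Theorem 1: PosSLP-Hardness of RMCs

Write $q=d/r$ with integers $d>r\ge1$. In this appendix, constants may also depend on $\gamma$, and $m$ denotes an exponent. The constants are chosen in the following order: $D$ and $e$ (Lemma 2), $\beta$ (equation (2)), $M$ and $\varepsilon_0$ (Lemma 4), and finally $\varepsilon$.

### A.1 From Norm Systems to RMCs

The *slope* of a rational affine form $A(X)=\alpha_0+\sum_{i\in I}\alpha_iX_i$ is $\sum_{i\in I}|\alpha_i|$. The constant term is not counted. A *norm expression* is a function
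$$\Psi(X)=A_0(X)+\|(A_1(X),\dots,A_D(X))\|_q$$
with rational affine forms $A_j$. Its slope is the largest slope of $A_0,\dots,A_D$. In particular, every affine form is a norm expression. A *two-sided system* consists of one equation $\sigma X_i=\Psi_{i,\sigma}(X)$ for each $i\in I$ and each sign $\sigma\in\{+,-\}$.

Set
$$N=2^dD,\qquad\omega=2^{1-r}N/\gamma^2,\qquad\beta=\gamma/\omega.\tag{2}$$
Then $\omega\ge2/\gamma$ and $\beta\le1/(4D)$.

**Lemma 1.** *Given a finite two-sided system with slopes at most $\beta$, one can construct in polynomial time an RMC with radii in $\{0,1/N\}$ and with states $\langle i,\sigma\rangle$ such that the following holds. If $\xi\in\mathbb R^I$ satisfies every equation up to an error of $\eta$, then $|v^\star_{\langle i,\sigma\rangle}-\sigma\xi_i|\le H\eta$ for all $i,\sigma$.*

*Proof.* Create the states $\langle i,\sigma\rangle$ and an absorbing state $\bot$ of cost $0$. For a form $A$ of slope at most $\gamma$, an *affine state for $A$* has cost $\alpha_0$ and radius $0$. It moves to $\langle i,\operatorname{sgn}\alpha_i\rangle$ with probability $|\alpha_i|/\gamma$ for each $\alpha_i\neq0$, and to $\bot$ with the remaining probability.

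For each equation $\sigma X_i=A_0+\|(A_1,\dots,A_D)\|_q$, create a *norm state* of cost $0$. Its $N$ successors are $2^{d-1}$ affine states for each of the forms $\pm\omega A_1,\dots,\pm\omega A_D$. Its nominal distribution is uniform and its radius is $1/N$.

The state $\langle i,\sigma\rangle$ has cost $0$ and radius $0$. It moves with probability $1/2$ each to this norm state and to an affine state for $(2/\gamma)A_0$. By (2), all forms used have slope at most $\gamma$.

Define a vector $u$ by giving $\bot$ the value $0$, the state $\langle i,\sigma\rangle$ the value $\sigma\xi_i$, an affine state for $A$ the value $A(\xi)$, and a norm state the value $(2/\gamma)\|(A_j(\xi))_{j\ge1}\|_q$. Then $\mathcal Tu$ agrees with $u$ at $\bot$ and at all affine states.

At a norm state we argue as in [ACMS26]. The entries of the successor value vector $w$ come in opposite pairs, so their nominal mean is $0$. By Hölder's inequality the adversary obtains at most $\|w\|_q/N$. For $w\ne0$, equality holds for the perturbation of $L_p$ norm $1/N$ proportional to $(\operatorname{sgn}(w_j)|w_j|^{q-1})_j$. This perturbation is feasible, since it sums to $0$ and has entries at least $-1/N$. As $2^{d/q}=2^r$, the value of $\mathcal Tu$ at the norm state is
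$$\frac\gamma N\,2^r\omega\,\|(A_j(\xi))_{j\ge1}\|_q=\frac2\gamma\,\|(A_j(\xi))_{j\ge1}\|_q,$$
which again agrees with $u$.

Finally, $(\mathcal Tu)_{\langle i,\sigma\rangle}=\Psi_{i,\sigma}(\xi)$. Hence $\|\mathcal Tu-u\|\le\eta$, and (1) gives the claim. ∎

### A.2 Polynomial Identities for the $L_q$ Norm

We use Pólya's theorem [Pól28] in one variable: if a real polynomial $Q$ is positive on $[0,\infty)$, then $(1+z)^jQ(z)$ has nonnegative coefficients for all large $j$.

**Lemma 2.** *There are integers $D\ge1$ and $e\ge3$, depending only on $p$, with the following property. For every $b>0$ there are $F_0,\dots,F_D\in\mathbb Q[t]$ of degree at most $e$ such that*
$$F_0(t)=\|(F_1(t),\dots,F_D(t))\|_q\quad\text{for all $t$ near $0$},$$
*with $[t^2]F_0=1$ and $|[t^2]F_j|\le b$ for $j\ge1$.*

*Proof.* **Step 1: a sum of $d$-th powers.** Let $T(z)$ be the Taylor polynomial of $(1+z)^{1/d}$ of degree $2d-1$. The derivative of order $2d$ of $(1+z)^{1/d}$ is negative on $[0,\infty)$. So $T(z)>(1+z)^{1/d}$ for $z>0$, and the difference has order exactly $z^{2d}$ at $0$. Therefore
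$$T(z)^d=1+z+z^{2d}Q(z),$$
where $Q\in\mathbb Q[z]$ is positive on $[0,\infty)$. By Pólya's theorem, choose $U=(1+z)^h$ such that $U^dQ$ has nonnegative coefficients.

Multiply the last equation by $U^d$ and substitute $z=y^d$. For positive integers $a,a'$, the term $(a/a')z^k$ is a sum of $a(a')^{d-1}$ copies of $(y^k/a')^d$. We obtain
$$(UT)^d=\sum_{j=1}^Dw_j^d,\qquad w_1=U,\quad w_2=yU,$$
where each $w_j$ with $j\ge3$ is a positive rational multiple of some $y^k$ with $k\ge2d$.

**Step 2: a norm identity.** For $y\ge0$, all $w_j$ and $UT$ are nonnegative. Since $rq=d$, we get $(UT)^r=\|(w_1^r,\dots,w_D^r)\|_q$. Put
$$P_0=(1-hrz)(UT)^r,\qquad P_j=(1-hrz)w_j^r\quad(j\ge1).$$
These are polynomials in $y$, and $P_0=\|(P_1,\dots,P_D)\|_q$ for small $y\ge0$. Because $(1-hrz)U^r=1+O(z^2)$, we have, modulo $y^{2d}$,
$$P_0\equiv1+y^d/q,\qquad P_1\equiv1,\qquad P_2\equiv y^r,\qquad P_j\equiv0\quad(j\ge3).$$
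Let $e=2\max_j\deg P_j\ge 4$. Nothing so far depends on $b$.

**Step 3: isolating the square.** Let $w(t)$ be the second-order Taylor polynomial of $(1+t)^{1/r}$. Then $[t^2]w^k=\binom{k/r}2$, which vanishes for $k=0$ and $k=r$. Substitute $y=\zeta w(t)$ for a small rational $\zeta>0$. The norm identity holds near $t=0$. As $\zeta\to0$,
$$[t^2]P_0(\zeta w)=\tfrac{q-1}2\zeta^d+O(\zeta^{2d}),\qquad[t^2]P_j(\zeta w)=O(\zeta^{2d})\quad(j\ge1).$$
For small enough $\zeta$, dividing all the polynomials $P_j(\zeta w(t))$ by the positive number $[t^2]P_0(\zeta w)$ gives the required $F_j$. ∎

Fix $D$ and $e$, and with them $\beta$. Call a pair $(m,\sigma)$ *admissible* if $m\ge3$ or $(m,\sigma)=(2,+)$.

**Lemma 3.** *For each admissible $(m,\sigma)$ there are $G_0,\dots,G_D\in\mathbb Q[t]$ of degree at most $m-2+e$ such that*
$$\sigma t^m=G_0(t)+\|(G_1(t),\dots,G_D(t))\|_q\quad\text{for all $t$ near $0$},\tag{3}$$
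*and $|[t^m]G_j|\le\beta/4$ for all $j\ge0$.*

*Proof.* Apply Lemma 2 with $b=\beta/8$. For $(2,+)$, take $G_0=t^2-F_0$ and $G_j=F_j$ for $j\ge1$.

For $m\ge3$, let $u=\zeta+\sigma t^{m-2}$ with a rational $\zeta>0$. Since $u$ is positive near $0$, we have $uF_0=\|(uF_1,\dots,uF_D)\|_q$ there. Also,
$$[t^m](uF_j)=\sigma[t^2]F_j+\zeta[t^m]F_j.$$
Thus $\kappa=\sigma[t^m](uF_0)$ tends to $1$ as $\zeta\to0$. For small $\zeta$, take $G_0=\sigma t^m-uF_0/\kappa$ and $G_j=uF_j/\kappa$ for $j\ge1$. Then $[t^m]G_0=0$, and the other coefficients satisfy the bound. ∎

### A.3 Equations for the Powers of a Number

Let $B=e!+e$, and let $E$ be the set of positive integers with no prime factor above $B$. The numbers $e!+2,\dots,e!+e$ are composite, so every prime in $E$ is at most $e!+1$.

**Lemma 4.** *There are constants $M\in\mathbb N$ and $\varepsilon_0\in(0,1)$ with the following property. For each admissible $(k,\sigma)$ with $k\in E$, one can compute, in time polynomial in $\log k$, a norm expression $\Psi_k^\sigma$ of slope at most $\beta/2$ in at most $B$ of the variables $(X_i)_{i\in E}$. For every $|z|\le\varepsilon_0$, the assignment $X_i=z^i/i^M$ satisfies $\sigma X_k=\Psi_k^\sigma(X)$.*

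*Proof.* Fix an identity (3) for each of the finitely many admissible pairs with $m\le e!+1$. Choose $\varepsilon_0\in(0,1)$ such that all of them hold for $|t|\le\varepsilon_0$. Their degrees are at most $B$.

Given $k$, choose a divisor $m$ as follows. If $k=2$, take $m=2$. If $k$ has an odd prime factor, take that factor. Otherwise take $m=4$. In each case $(m,\sigma)$ is admissible and $m\le e!+1$. Write $k=mk'$ and put
$$\tau_m=\frac{2m-1}{2m+1}.$$
The ratio of consecutive terms of the sequence $(i\tau_m^i)_{i\ge1}$ is $\tau_m(1+1/i)$. It exceeds $1$ for $i<m$ and is below $1$ for $i\ge m$. So the sequence has a strict maximum at $i=m$.

Substitute $t=\tau_m^Mz^{k'}$ in (3), which is allowed because $|t|\le\varepsilon_0$. Then divide by $(\tau_m^mk)^M$. With $X_i=z^i/i^M$, the left side becomes $\sigma X_k$, and $G_j$ becomes the affine form
$$A_j(X)=\frac{G_j(0)}{(\tau_m^mk)^M}+\sum_{i=1}^{B}\big([t^i]G_j\big)\left(\frac{i\tau_m^i}{m\tau_m^m}\right)^{M}X_{ik'}.$$
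Every index $ik'$ lies in $E$. The coefficient for $i=m$ has absolute value at most $\beta/4$. The coefficients for $i\ne m$ tend to $0$ as $M\to\infty$, and they do not depend on $k'$. Since only finitely many identities are used, a single $M$ makes all slopes at most $\beta/2$. ∎

### A.4 Simulating a Straight-Line Program

Fix a rational $0<\varepsilon\le\min\{\varepsilon_0,\,2^{-M-3}\beta\}$. A *small circuit* is a sequence of nodes $g$ with values $z_g$, each of one of three kinds:

- a *constant*, with $z_g\in\{0,\varepsilon\}$;
- a *square*, with $z_g=\varepsilon z_f^2$ for an earlier node $f$;
- one of two *twins*, which are created together from earlier nodes $f,f'$ and have values $\varepsilon(z_f+z_{f'})$ and $\varepsilon(z_f-z_{f'})$.

Since $\varepsilon\le1/2$, induction gives $|z_g|\le\varepsilon$ for all nodes.

**Lemma 5.** *Given a straight-line program with $\ell$ instructions and output $Z$, one can build in polynomial time a small circuit with $O(\ell^2)$ nodes, one of which has value $\kappa Z$ for some $\kappa\ge\varepsilon^{6^\ell}$.*

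*Proof.* We keep a node of value $\kappa y$ for every integer $y$ computed so far, including $0$ and $1$. The factor $\kappa\in(0,\varepsilon]$ is common to all these nodes. Initially $\kappa=\varepsilon$.

For an addition or subtraction, perform the instruction with a pair of twins, and recompute every earlier $y$ as $y+0$ in the same way. The new factor is $\varepsilon\kappa$.

For a multiplication of nodes $f,f'$, form their twins, square both, and take the difference twin of the two squares. Its value is
$$\varepsilon^4\big((z_f+z_{f'})^2-(z_f-z_{f'})^2\big)=4\varepsilon^4z_fz_{f'}.$$
Recompute every earlier $y$ as $y\cdot1$ in the same way. The new factor is $4\varepsilon^4\kappa^2$.

In both cases the new factor is at least $\kappa^6$, and $O(\ell)$ nodes are added. ∎

*Proof of Theorem 1.* Take an instance of PosSLP with output $Z_0$ and extend it to compute $Z=2Z_0-1$. Then $|Z|\ge1$, and $Z>0$ if and only if $Z_0>0$. Let $\ell$ be the length of the extended program. Apply Lemma 5 and call the output node $o$.

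For each node $g$ and each $k\in E$, introduce a variable $X_{g,k}$ with intended value $\xi_{g,k}=z_g^k/k^M$. Write $X_g=(X_{g,k})_{k\in E}$. We impose the following equations, where $\sigma$ ranges over both signs.

- For every node $g$ and every $k\ge3$ in $E$: $\ \sigma X_{g,k}=\Psi^\sigma_k(X_g)$.
- For a constant $g$ and $k\in\{1,2\}$: $\ \sigma X_{g,k}=\sigma\xi_{g,k}$.
- For a square $z_g=\varepsilon z_f^2$:
$$\sigma X_{g,1}=\sigma2^M\varepsilon X_{f,2},\qquad\sigma X_{g,2}=\sigma2^M\varepsilon^2X_{f,4}.$$
- For a node $z_g=\varepsilon(z_f\pm z_{f'})$ with twin $\bar g$:
$$\sigma X_{g,1}=\sigma\varepsilon(X_{f,1}\pm X_{f',1}),\qquad X_{g,2}=\Psi_2^+(X_g),$$
$$-X_{g,2}=\Psi_2^+(X_{\bar g})-2\varepsilon^2(X_{f,2}+X_{f',2}).$$

Every variable has exactly one equation of each sign. The vector $\xi$ satisfies all of them, by Lemma 4, the definitions of the nodes, and the identity $z_g^2+z_{\bar g}^2=2\varepsilon^2(z_f^2+z_{f'}^2)$. Every slope is at most
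$$\max\{2^M\varepsilon,\ 2\varepsilon,\ \beta/2+4\varepsilon^2\}\le\beta.$$

Choose an integer $K\ge4$ with $K=O(6^\ell)$ and $H2^{-K}<\varepsilon^{6^\ell}$. Drop the equations with $k>K$, and replace the variables with $k>K$ by $0$ in the remaining ones. These variables have $|\xi_{g,k}|\le2^{-K}$, so each affine form changes at $\xi$ by at most $\beta2^{-K}$. Hence $\xi$ satisfies the truncated system up to an error of $(D+1)\beta2^{-K}\le2^{-K}$. Lemma 1 gives an RMC with
$$\big|v^\star_{\langle(o,1),+\rangle}-\kappa Z\big|\le H2^{-K}<\kappa.$$
The value of this state is therefore positive if $Z_0>0$ and negative otherwise.

The set $E$ has at most $(1+\log_2K)^B=O(\ell^B)$ elements up to $K$, and they can be listed by their prime exponents. Every number in the system has $O(\ell)$ bits. So the reduction takes polynomial time. Each form has at most $B+2$ variables, so each state has at most $\max\{N,B+3\}$ successors. The radii are $0$ and $\delta=1/N$. ∎

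## B Proof of Theorem 2: Reduction from RMDPs to PosSLP

In this appendix, constants depend only on $p$.

### B.1 Computing with Radicals

A *radical machine* reads a binary input and performs $+,-,\times,\div$ and sign tests on real numbers at unit cost, starting from the constants $0$ and $1$. It may also take roots of nonnegative numbers, with orders from a fixed finite set. In particular, it can evaluate square roots, $L_p$ norms and $L_q$ norms exactly. The following lemma is a standard extension of the argument in [Tiw92].

**Lemma 6.** *A language decided by a radical machine in polynomial time lies in $\mathsf P^{\mathrm{PosSLP}}$.*

*Proof.* The numbers in a run of $T$ steps lie in a number field of degree $2^{O(T)}$. An arithmetic operation increases the largest logarithmic Weil height from $h$ to at most $2h+\log2$, and a root does not increase it. By Liouville's inequality [HS00], every nonzero number in the run has absolute value in $[1/\Omega,\Omega]$, where $\Omega=2^{2^{O(T)}}$ and we may assume $\Omega\ge4$.

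Simulate the run on rational approximations, replacing any result of absolute value below $1/(2\Omega)$ by $0$. As long as errors are below $\Omega^{-2}$, zeros are represented exactly and all sign tests are correct. Each operation multiplies the error by at most $\Omega^{O(1)}$. It therefore suffices to compute each root within $\Omega^{-CT}$, for a large constant $C$.

To compute a root, locate it within a constant factor close to $1$ by binary search, first on its exponent. Then apply $O(T)$ Newton steps. The required powers of $2$ are obtained by repeated squaring. The whole simulation uses polynomially many rational operations, so (F1) applies. ∎

### B.2 The Adversary's Maximization

Consider one uncertainty set $\mathcal P$, with nominal distribution $\hat x$ and radius $\delta>0$. Vectors are indexed by the successors. Put $\Phi(x)=\|x-\hat x\|_p^p$. Since $\hat x$ satisfies the only nonlinear constraint strictly, a maximizer $x^\star$ of $x^\top v$ over $\mathcal P$ has KKT multipliers $\mu^\star\in\mathbb R$ and $\nu_0,\nu_i\ge0$ with
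$$v_i=\mu^\star+\nu_0\,\partial_i\Phi(x^\star)-\nu_i,\qquad\nu_ix^\star_i=0,\qquad\nu_0(\Phi(x^\star)-\delta^p)=0.\tag{4}$$

**Lemma 7.** *Given an uncertainty set $\mathcal P$, a real vector $v$ and $\eta=2^{-2^k}$, a radical machine finds $x\in\mathcal P$ with $x^\top v\ge\max_{y\in\mathcal P}y^\top v-\eta\|v\|$ in a number of steps polynomial in $n$ and $k$.*

*Proof.* If $\delta=0$, return $\hat x$. Otherwise let $J_0$ be the set of successors on which $v$ is largest. The distribution supported on $J_0$ that is nearest to $\hat x$ is obtained by spreading the mass outside $J_0$ evenly over $J_0$. If it lies in $\mathcal P$, return it.

In the remaining case, no point of $\mathcal P$ is supported on $J_0$, so $\nu_0>0$ in (4). Let $\varphi(u)=\operatorname{sgn}(u)|u|^{q-1}$, applied to vectors entrywise, and let $z^\star=x^\star-\hat x$. By (4), $\|z^\star\|_p=\delta$ and, for some $t^\star>0$,
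$$z_i^\star=\max\{-\hat x_i,w_i\},\qquad w_i=t^\star\varphi(v_i-\mu^\star).$$
In particular,
$$w_i\le z^\star_i,\qquad|w_i|\ge|z^\star_i|,\qquad w_iz^\star_i\ge0.\tag{5}$$
Let $Z^\star=\{i:w_i<-\hat x_i\}$. The algorithm maintains a set $Z\subseteq Z^\star$, initially empty, with complement $J$.

**Step 1: a relaxed problem.** The algorithm can compute
$$\pi=\sum_{i\in Z}\hat x_i=\sum_{i\in J}z_i^\star,\qquad\delta_Z=\Big(\delta^p-\sum_{i\in Z}\hat x_i^p\Big)^{1/p}=\|z^\star_J\|_p.$$
The vector $z^\star$ is nonzero and sums to $0$, so it has a positive entry. Hence it is positive on $J_0$ and strictly smaller elsewhere, and $J_0\subseteq J$. Also $J\ne J_0$, since $x^\star$ is supported on $J$. So neither $v_J$ nor $z_J^\star$ is constant. It follows that $\delta_Z>0$ and, by the strict case of Hölder's inequality, $0\le\pi/\delta_Z<|J|^{1/q}$.

Put $u=v_J-\mu\mathbf1$, $\psi(\mu)=\|u\|_q$ and $W(\mu)=\varphi(u)/\|\varphi(u)\|_p$. Then $\psi'=-\mathbf1^\top W$ is continuous. When no $u_i$ is zero,
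$$\psi''=(q-1)\,\psi^{1-2q}\sum_{\substack{i,j\in J\\ i<j}}(v_i-v_j)^2|u_i|^{q-2}|u_j|^{q-2}>0.\tag{6}$$
Thus $\psi'$ is strictly increasing. It tends to $-|J|^{1/q}$ at $-\infty$ and is positive at $\max v_J$. So there is a unique $\mu_Z<\max v_J$ with $\psi'(\mu_Z)=-\pi/\delta_Z$. Define $z$ by $z_Z=-\hat x_Z$ and
$$z_J=\delta_ZW(\mu_Z)=t\,\varphi(v_J-\mu_Z\mathbf1),\qquad t=\delta_Z/\psi(\mu_Z)^{q-1}.$$
Then $\mathbf1^\top z=0$ and $\|z\|_p=\delta$.

**Step 2: violated coordinates lie in $Z^\star$.** By (5) and $\pi\ge0$,
$$-\psi'(\mu^\star)=\mathbf1^\top w_J/\|w_J\|_p\le\pi/\delta_Z,$$
so $\mu^\star\ge\mu_Z$. Moreover,
$$\delta_Z^p\,t^{1-p}=z_J^\top(v_J-\mu_Z\mathbf1)\ge z_J^{\star\top}(v_J-\mu_Z\mathbf1)\ge z_J^{\star\top}(v_J-\mu^\star\mathbf1)\ge\delta_Z^p\,(t^\star)^{1-p}.$$
The first inequality is Hölder's, the second uses $\mu^\star\ge\mu_Z$ and $\pi\ge0$, and the third uses (5) and $|v_i-\mu^\star|=(|w_i|/t^\star)^{p-1}$.

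The first inequality shows that $z^\top v\ge z^{\star\top}v$. The whole chain shows that $t\le t^\star$. If $z_i<-\hat x_i$, then $v_i<\mu_Z\le\mu^\star$, so $w_i\le z_i$ and $i\in Z^\star$.

**Step 3: approximating $z$.** We compute $\tilde z$ with $\tilde z_Z=z_Z$ and $\|\tilde z-z\|\le\zeta:=\eta/(8n^2)$. An increasing affine change of $v_J$ does not change $z$, so in this step assume $\min v_J=0$ and $\max v_J=1$.

Then $\|u\|_q\ge1/2$, so $u/\|u\|_q$ is $O(n)$-Lipschitz in $\mu$. For $\mu\le-1$ it is within $O(1/|\mu|)$ of its limit at $-\infty$. Also $W=\varphi(u/\|u\|_q)$, and $\varphi$ is Hölder continuous on $[-1,1]$. It therefore suffices to find $\max\{\mu_Z,-R\}$ within $1/R$, where $R=2^{2^{k'}}$ for a suitable $k'=O(k+n)$.

Evaluating $\psi'$ compares any number with $\mu_Z$. If $\mu_Z\le-R$, we are done. Otherwise, comparisons with the entries of $v_J$ and their midpoints find an entry nearest to $\mu_Z$, and the side on which $\mu_Z$ lies. Let $\Gamma\le R$ be the distance from $\mu_Z$ to this entry. If $\Gamma\le1/R$, we are done. Otherwise, bisection of $[1/R,R]$ at geometric means determines $\Gamma$ within any fixed relative error in $O(k')$ steps.

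Suppose $|\mu-\mu_Z|\le\theta\Gamma$ with $\theta\le1/2$. Each $|u_i|$ is then within a factor $1\pm\theta$ of its value at $\mu_Z$. All terms in (6) are nonnegative, so $\psi''(\mu)=(1+O(\theta))\psi''(\mu_Z)$. By the mean value theorem, a Newton step for the equation $\psi'=-\pi/\delta_Z$ thus replaces $\theta$ by $O(\theta^2)$. Starting from a small constant $\theta$, we reach $\theta\le R^{-2}$ in $O(k')$ steps.

**Step 4: fixing variables.** If $\tilde z_i<-\hat x_i-\zeta$ for some $i\in J$, then $i\in Z^\star$ by Step 2. Add $i$ to $Z$ and repeat. This happens at most $n$ times.

Otherwise, replace the negative entries of $\hat x+\tilde z$ by $0$ and normalize. The resulting distribution is within $4n\zeta$ of $\hat x+z$ in $L_1$ norm. If it lies outside the ball, move it toward $\hat x$ until it reaches the ball. This moves it by at most $4n\zeta$ in $L_p$ norm. We obtain $x\in\mathcal P$ with $\|x-\hat x-z\|_1\le8n^2\zeta=\eta$. Since $z^\top v\ge z^{\star\top}v$, this $x$ has the required value. ∎

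### B.3 Newton Steps and Critical Scales

Scale the costs and the threshold so that $\|c\|\le1-\gamma$. Then $v^\star\in[-1,1]^n$. Fix $\eta=2^{-2^k}$ with $\sqrt\eta\le1/(16H^2)$.

For $v\in[-1,1]^n$, let $x_{s,a}$ be the output of Lemma 7 for $\mathcal P(s,a)$, and let $a_s$ minimize $x_{s,a}^\top v$. Let $P_v$ be the stochastic matrix with rows $x_{s,a_s}$. Then $\|c+\gamma P_vv-\mathcal Tv\|\le\eta$. Define the computable error bound
$$\varepsilon(v)=H\big(\|c+\gamma P_vv-v\|+\eta\big).$$
We have $\varepsilon(v)\ge\eta$ and, by (1) and contraction,
$$\|v-v^\star\|\le H\|\mathcal Tv-v\|\le\varepsilon(v)\le2H\big(\|v-v^\star\|+\eta\big).\tag{7}$$

**Algorithm.** Start from $v=0$. While $\varepsilon(v)>\sqrt\eta$, perform the following round.

1. *Newton step.* Compute $v'=(I-\gamma P_v)^{-1}c$, which lies in $[-1,1]^n$.
2. *Fallback step.* Compute $v''\in[-1,1]^n$ with $\|v''-v^\star\|\le\varepsilon(v)/(8H)+H\eta$.
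3. Replace $v$ by whichever of $v'$ and $v''$ has the smaller error bound.

For fixed $\gamma$, the fallback step consists of a constant number of iterations of $u\mapsto c+\gamma P_uu$ from $v$. Indeed, after $j$ iterations the error is at most $\gamma^j\varepsilon(v)+H\eta$.

If $\gamma$ is part of the input, apply (F3) to $F(y)=(\mathcal T(v+\varepsilon(v)y)-v)/\varepsilon(v)$. By (7), this is a $\gamma$-contraction of $[-1,1]^n$ into itself, and its fixed point is $(v^\star-v)/\varepsilon(v)$. Since $\eta\le\varepsilon(v)\le6H$, Lemma 7 and binary search evaluate $F$ to $j$ bits in time polynomial in $j$, $k$ and the input size. Take $y$ within $1/(8H)$ of the fixed point and clip $v+\varepsilon(v)y$ to $[-1,1]^n$.

In both cases a round takes polynomial time. By (7) and $\eta<\sqrt\eta\,\varepsilon(v)$,
$$\varepsilon(v'')\le\varepsilon(v)/4+4H^2\eta\le\varepsilon(v)/2.\tag{8}$$

For the analysis, fix a maximizer and multipliers (4) at $v^\star$ for each pair $(s,a)$ of positive radius. Let $\Lambda$ consist of $\eta$, $\varepsilon(0)$, and all positive numbers among the multipliers $\nu_0,\nu_i$ and the gaps $f(s,a)$. Then $|\Lambda|=O(n^2m)$. The algorithm does not need to know $\Lambda$. Put
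$$\rho(\varepsilon)=\max_{\nu\in\Lambda}\min\{\nu/\varepsilon,\varepsilon/\nu\},\qquad\bar p=\max\{p,2\},\qquad\alpha=1/(2\bar p).$$

**Lemma 8.** *Let $\varepsilon=\varepsilon(v)$ and $\rho=\rho(\varepsilon)$. If $\rho<1/3$, then $\varepsilon(v')\le C\rho^\alpha\varepsilon$, where $1\le C=O(nH^2)$.*

*Proof.* Each element of $\Lambda\cup\{0\}$ is either at most $\rho\varepsilon$ or at least $\varepsilon/\rho$. In particular, $\eta\le\rho\varepsilon$.

There is a constant $\kappa>0$ such that, for all distributions $x,y$ and all $0\le\theta\le1/2$,
$$\Phi((1-\theta)x+\theta y)\le(1-\theta)\Phi(x)+\theta\Phi(y)-\kappa\theta\|x-y\|^{\bar p}.\tag{9}$$
For $\theta=1/2$, this follows coordinatewise from Clarkson's inequality if $p\ge2$, and from strong convexity of $|t|^p$ on $[-1,1]$ if $p<2$. Convexity extends it to smaller $\theta$. We also have $\|\nabla\Phi\|\le p$ on the simplex.

Fix a pair $(s,a)$ with maximizer $x^\star$ at $v^\star$. Write $x=x_{s,a}$ and $\operatorname{loss}(y)=(x^\star-y)^\top v^\star$. We claim that
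$$0\le\operatorname{loss}(x)=O(n\rho^\alpha\varepsilon).\tag{10}$$
This is trivial for radius $0$. Otherwise, (4) gives, for $y\in\mathcal P(s,a)$,
$$\operatorname{loss}(y)=\nu_0\nabla\Phi(x^\star)^\top(x^\star-y)+\sum_{i\ge1}\nu_iy_i\ \ge\ \nu_0\kappa\|y-x^\star\|^{\bar p}+\sum_{i\ge1}\nu_iy_i.\tag{11}$$
The inequality follows from (9) as $\theta\to0$, because $\Phi(y)\le\Phi(x^\star)$ whenever $\nu_0>0$. Since $x$ is within $\eta$ of optimal for $v$, and $\|v-v^\star\|\le\varepsilon$, we also have
$$\operatorname{loss}(x)\le\operatorname{loss}(y)+\varepsilon\|x-y\|_1+\rho\varepsilon.\tag{12}$$
Taking $y=x^\star$ gives $\operatorname{loss}(x)\le3\varepsilon$. By (12), it suffices for (10) to find a feasible $y$ with $\operatorname{loss}(y)=O(\rho\varepsilon)$ and $\|x-y\|=O(\rho^\alpha)$.

*Case 1: $\nu_0\ge\varepsilon/\rho$.* By (11), $\kappa\|x-x^\star\|^{\bar p}\le3\rho$. Take $y=x^\star$.

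*Case 2: $\nu_0\le\rho\varepsilon$.* Let $Z=\{i\ge1:\nu_i\ge\varepsilon/\rho\}$. Then $x^\star$ vanishes on $Z$, and by (11), $x$ has mass at most $3\rho$ on $Z$. By the equality in (11), every feasible $y$ that vanishes on $Z$ has loss at most $(2p+1)\rho\varepsilon$.

Obtain $x'$ from $x$ by removing its mass on $Z$ and redistributing this mass in proportion to $x^\star$. Then $\|x'-x\|_1\le6\rho$ and $\Phi(x')\le\delta^p+6p\rho$. If $\kappa\|x'-x^\star\|^{\bar p}\le12p\sqrt\rho$, take $y=x^\star$. Otherwise take $y=(1-\theta)x'+\theta x^\star$ with $\theta=\sqrt\rho/2$. By (9),
$$\Phi(y)\le\delta^p+6p\rho-12p\theta\sqrt\rho=\delta^p.$$
So $y$ is feasible, vanishes on $Z$, and satisfies $\|x-y\|\le6\rho+\theta$. This proves (10).

The choice of $a_s$ gives $f(s,a_s)\le2\varepsilon+\eta\le3\varepsilon<\varepsilon/\rho$, and hence $f(s,a_s)\le\rho\varepsilon$. Now
$$v'-v^\star=(I-\gamma P_v)^{-1}(c+\gamma P_vv^\star-v^\star),$$
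and entry $s$ of the last factor is $\gamma\big(f(s,a_s)-\operatorname{loss}(x_{s,a_s})\big)$. Thus $\|v'-v^\star\|=O(Hn\rho^\alpha\varepsilon)$, and (7) completes the proof. ∎

**Lemma 9.** *The algorithm stops after $O(n^2m(k+\log(2nH)))$ rounds, with $\|v-v^\star\|\le\sqrt\eta$.*

*Proof.* By (8), the error bound decreases, so it stays between the elements $\eta$ and $\varepsilon(0)$ of $\Lambda$. Fix consecutive elements $\nu^-<\nu^+$ of $\Lambda$ in this range. We count the rounds that start with $\varepsilon\in[\nu^-,\nu^+]$.

Put $A=\log_2(\nu^+/\varepsilon)$ and $A'=\log_2(\varepsilon/\nu^-)$. Then $\rho=2^{-\min\{A,A'\}}$, and $A+A'$ is a fixed number at most $\log_2(4H/\eta)$. By (8), each round raises $A$ and lowers $A'$ by at least $1$. With $G=2+(2/\alpha)\log_2C$, at most $2G+2$ rounds therefore have $\min\{A,A'\}<G$.

In every other round, Lemma 8 shows that the change is at least $(\alpha/2)\min\{A,A'\}$. So either $A$ is multiplied by at least $1+\alpha/2$, or $A'$ is multiplied by at most $1-\alpha/2$. There are $O(\log\log(4H/\eta))$ such rounds. Summing over the $O(n^2m)$ intervals gives the bound, and the accuracy follows from (7). ∎

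### B.4 From Approximation to Exact Decisions

*Proof of Theorem 2.* Let $L$ be the input length, and let $\xi$ be either $v^\star_s-\lambda$ or a gap $f(s,a)$. The singleton $\{\xi\}$ is defined by an $\exists\forall$ formula over the reals, of size polynomial in $L$ and of constant degree. The formula asserts that there are a vector $v$ and feasible distributions $x_{s,a}$ such that:

- no feasible $y$ has $y^\top v>x_{s,a}^\top v$;
- $v_s=c_s+\gamma\min_ax_{s,a}^\top v$ for every $s$;
- $\xi$ is the stated difference.

For $p=p_1/p_2$, a power $|u|^p$ is expressed by an auxiliary variable $w\ge0$ with $w^{2p_2}=u^{2p_1}$, quantified in the same block as $u$.

Quantifier elimination with a fixed number of blocks [BPR06, Theorem 14.16] gives an equivalent quantifier-free formula whose integer polynomials have degree and coefficient length $2^{\operatorname{poly}(L)}$. Since the formula defines a single point, $\xi$ is a root of a nonzero one of these polynomials. By Cauchy's bound, either $\xi=0$ or $|\xi|\ge\xi_0:=2^{-2^{Q(L)}}$, for a fixed polynomial $Q$.

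Choose $k$ polynomial in $L$ such that $\sqrt\eta\le\min\{\xi_0/10,\,1/(16H^2)\}$. By Lemmas 7 and 9, a radical machine computes $v$ with $\|v-v^\star\|\le\sqrt\eta$ in polynomial time. Then $v_s-\lambda$, or $x_{s,a}^\top v-\min_{a'}x_{s,a'}^\top v$ in the case of a gap, is within $3\sqrt\eta<\xi_0/2$ of $\xi$. Comparing this number with $\pm\xi_0/2$ decides whether $\xi$ is negative, zero or positive.

By Lemma 6 both problems lie in $\mathsf P^{\mathrm{PosSLP}}$, and by (F2) they reduce to PosSLP. ∎
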